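# Energy-Rate Equilibriums for Federated Edge Learning with CPU-GPU Heterogeneous Computing: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *federated edge learning* (FEEL), devices compute model updates and upload them over a shared band before a deadline. For devices with both a CPU and a GPU, Zeng, Du, Huang and Leung showed that energy-optimal *computation-and-communication resource management* (C²RM) achieves four equilibriums of energy rates. This work gives a short proof of their theorem in the same model: cubic processor power, divisible workloads, frequency-division access at Shannon rates, and no caps on speeds or transmit powers. One application of Jensen's inequality eliminates all computation variables, and its equality case gives two of the equilibriums. What remains is a strictly convex function on a relatively open set, whose stationarity gives the other two. No Lagrange multipliers or boundary cases are needed. The same argument shows that the optimal policy exists and is unique, and that the equilibriums are sufficient for the optimality of a feasible policy without idle time.

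## I. Introduction

Training a model over wireless devices costs energy twice in every round, first to compute an update and then to transmit it. The two costs are coupled by the deadline, and the devices are coupled by the spectrum they share. A device with a CPU and a GPU must also decide how to split its work and how fast to run each processor. The main theorem of Zeng, Du, Huang and Leung [1, Theorem 1] describes the best joint decision through equalities between marginal energies, called *equilibriums*. This work gives a simpler proof of that theorem.

### A. Equilibriums in Resource Management

Equalizing marginal costs is a classical principle of resource allocation, surveyed in [2]. Joint computation and communication designs for FEEL with single-processor devices were developed in [3], [4]. The CPU-GPU case was treated in [1], whose proof is the only one we know of. Our numbering and comparisons refer to its arXiv version.

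That proof handles one control variable at a time. A two-case comparison shows that the processors finish together (Lemma 1). A Lagrangian with $3K$ multipliers, where $K$ is the number of devices, gives the workload equilibrium once complementary slackness has excluded an unused processor (Lemma 2). A second Lagrangian with $K+1$ multipliers gives the bandwidth equilibrium (Lemma 3). A monotonicity argument makes the deadline active, and the time equilibrium is left to a further argument like that of Lemma 2 (Lemma 5). The pieces are joined using the convexity of the subproblems, which is not verified there.

### B. Convexity of Energy Functions

Both tools used below are standard. The first is the convexity of processor power, on which speed scaling has relied since [5]. The two-term inequality we need appears in [6], for consecutive pieces of a task on one processor. We apply it to two different processors working in parallel, after rescaling their speeds.

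The second is the joint convexity of transmission energy in bandwidth and time. It was established for edge computing through Hessian calculations in [7] and [8, Theorem 5]. We read it off the exponential series instead, writing monomials as exponentials in the manner of geometric programming [9].

### C. Contributions

The equilibriums and the closed-form computation policy are due to [1]. The contribution here is the route to them, in the model of Section II.

- **One inequality for computation:** The equality case of a single lower bound shows that both processors are used, that they finish together, that the deadline is active, and that the workload and speed equilibriums hold.
- **One series for time and bandwidth:** A series with positive coefficients shows that the remaining objective is strictly convex and diverges at the boundary. Its only stationary point gives the time and bandwidth equilibriums.
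- **Both directions at once:** Each step is an equivalence. Existence, uniqueness and the converse announced in the introduction of [1] (for policies without idle time) therefore need no separate argument.

The whole proof is in Appendices A–C. Section IV adds the standard short proof of the other theorem of [1], under the sampling and step-size conditions used there. Section V extends the main argument to more processors.

## II. Models and Metrics

We use the model of [1] for one round, with devices indexed by $\mathcal K=\{1,\dots,K\}$. The following are positive constants: the workload $W$, total bandwidth $B$, deadline $T$, update size $L$, noise density $N_0$, channel gains $h_k^2$, and processor coefficients $C_k,G_k$.

### A. Computation Model

Device $k$ assigns workloads $W_k,W_k'\ge0$ to its CPU and GPU and runs them at speeds $f_k,f_k'>0$. A processor may be left unused by giving it zero workload, in which case its speed is immaterial. The computation time and energy are

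$$
t_k'=\max\left\{\frac{W_k}{f_k},\frac{W_k'}{f_k'}\right\},\qquad
E_k^{\rm cmp}=\underbrace{C_kW_kf_k^2}_{E_k^{\rm CPU}}+\underbrace{G_kW_k'f_k'^2}_{E_k^{\rm GPU}}. \tag{1}
$$

### B. Communication Model

The device then transmits for a time $t_k>0$ over a bandwidth $B_k>0$, with energy

$$
E_k^{\rm cmm}=\frac{N_0B_kt_k}{h_k^2}\left(2^{\frac{L}{B_kt_k}}-1\right). \tag{2}
$$

Zero time or bandwidth would require infinite energy, so excluding these values loses nothing.

### C. Performance Metric and Energy Rates

A *policy* is a choice of all these variables. It is *optimal* if it solves

$$
\textbf{(P)}\qquad
\begin{aligned}
\min\quad &E_\Sigma=\sum_{k=1}^K\left(E_k^{\rm cmp}+E_k^{\rm cmm}\right)\\
\text{s.t.}\quad &\sum_{k=1}^K B_k=B,\qquad W_k+W_k'=W,\qquad t_k'+t_k\le T,\quad\forall k\in\mathcal K.
\end{aligned}
$$

**Definition 1** (Idle-Free Policy). Device $k$ is *idle-free* if $W_k/f_k=W_k'/f_k'=T-t_k$. A policy is idle-free if every device is.

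When the two processors finish together, $E_k^{\rm CPU}=C_kW_k^3/t_k'^2$ and $E_k^{\rm GPU}=G_kW_k'^3/t_k'^2$. As in [1], the rates with respect to workloads and computation time are partial derivatives of these expressions. The other rates are partial derivatives of (1) and (2). Thus

$$
\begin{aligned}
\frac{\partial E_k^{\rm CPU}}{\partial W_k}&=3C_kf_k^2, &\qquad \frac{\partial E_k^{\rm CPU}}{\partial f_k}&=2t_k'\,C_kf_k^2,\\
\frac{\partial E_k^{\rm GPU}}{\partial W_k'}&=3G_kf_k'^2, & \frac{\partial E_k^{\rm GPU}}{\partial f_k'}&=2t_k'\,G_kf_k'^2,
\end{aligned} \tag{3}
$$

and

$$
\frac{\partial E_k^{\rm cmp}}{\partial t_k'}=-\frac{2E_k^{\rm cmp}}{t_k'}. \tag{4}
$$

Taking the speed rates at fixed time instead of fixed workload would replace $2t_k'$ by $3t_k'$ in (3), which changes nothing below.

## III. Equilibriums of Optimal C² Resource Management

In this section, we first eliminate the computation variables, then minimize over time and bandwidth, and finally combine the two steps.

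### A. Eliminating the Computation Variables

Let $s_k=C_k^{-1/2}+G_k^{-1/2}$.

**Lemma 1** (Computation Energy Bound). *Fix $t_k\in(0,T)$. All workloads and speeds with $W_k+W_k'=W$ and $t_k'\le T-t_k$ satisfy*

$$
E_k^{\rm cmp}\ \ge\ \frac{W^3}{s_k^2(T-t_k)^2}. \tag{5}
$$

*Equality holds if and only if device $k$ is idle-free and $C_kf_k^2=G_kf_k'^2$. Exactly one choice of workloads and speeds achieves equality.*

*Proof:* See Appendix A. ∎

**Remark 1** (Equal Energy per Operation). The quantities $C_kf_k^2$ and $G_kf_k'^2$ are the energies that the processors spend per unit of work. By (3), the workload and speed equilibriums both say that these two quantities agree. The right side of (5) also occurs in the scheduling metric of [1], where it comes from the previously derived optimal policy. Here the bound comes first and the policy follows from it.

### B. Optimizing Time and Bandwidth

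Write $\mathbf t=(t_k)$ and $\mathbf B=(B_k)$. Since $t_k'>0$, every feasible policy has $(\mathbf t,\mathbf B)$ in

$$
\Omega=\Big\{(\mathbf t,\mathbf B):\ 0<t_k<T,\ B_k>0\ \ \forall k\in\mathcal K,\quad \textstyle\sum_kB_k=B\Big\}.
$$

Replacing each computation energy by its lower bound gives

$$
\text{(Reduced energy)}\qquad \Phi(\mathbf t,\mathbf B)=\sum_{k=1}^K\left[\frac{W^3}{s_k^2(T-t_k)^2}+E_k^{\rm cmm}\right]. \tag{6}
$$

**Lemma 2** (Unique Stationary Point). *The function $\Phi$ has exactly one minimizer on $\Omega$. A point of $\Omega$ is this minimizer if and only if*

$$
\frac{\partial\Phi}{\partial t_k}=0\quad\forall k\in\mathcal K,\qquad\text{and}\qquad
\frac{\partial\Phi}{\partial B_1}=\dots=\frac{\partial\Phi}{\partial B_K}. \tag{7}
$$

*Proof:* See Appendix B. ∎

### C. Joint Optimality

The two lemmas give the main result.

**Theorem 1** (Equilibrium Characterization). *Problem (P) has exactly one optimal policy. A feasible policy is optimal if and only if it is idle-free and satisfies the following for all $k,l\in\mathcal K$:*

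$$
\begin{aligned}
&\text{1) (Time equilibrium)} &\frac{\partial E_k^{\rm cmp}}{\partial t_k'}&=\frac{\partial E_k^{\rm cmm}}{\partial t_k},\\[2pt]
&\text{2) (Bandwidth equilibrium)} &\frac{\partial E_k^{\rm cmm}}{\partial B_k}&=\frac{\partial E_l^{\rm cmm}}{\partial B_l},\\[2pt]
&\text{3) (Workload equilibrium)} &\frac{\partial E_k^{\rm CPU}}{\partial W_k}&=\frac{\partial E_k^{\rm GPU}}{\partial W_k'},\\[2pt]
&\text{4) (Speed equilibrium)} &\frac{\partial E_k^{\rm CPU}}{\partial f_k}&=\frac{\partial E_k^{\rm GPU}}{\partial f_k'}.
\end{aligned}
$$

*Proof:* See Appendix C. ∎

**Remark 2** (Relation to the Original Statement). Theorem 1 of [1] asserts 1)–4) for the optimum of its Problem P4. That problem is (P) with the speed of each loaded processor preset to its workload divided by $t_k'$. The optimum of (P) is idle-free, so it has this form and is also the unique optimum of P4. Hence the original theorem is contained in the "only if" part above.

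In the "if" part, being idle-free is the side condition that [1] imposes through its Lemmas 1 and 5. It cannot be removed: the optimal policy for deadline $T/2$ is feasible for deadline $T$ and satisfies 1)–4), but is not optimal.

## IV. Convergence with Scheduling

The second theorem of [1] concerns learning and is independent of the first. We include it for completeness. Its proof is the usual minibatch gradient argument (see, e.g., [10, Section 6]) with the classical variance formula for sampling without replacement (see, e.g., [11, Lemma 1]), and no novelty is claimed for it.

Let $K\ge2$ and $1\le M\le K$, and let $F=\frac1K\sum_kF_k$ be the average of the local losses. Starting from a fixed $\mathbf w^{(0)}$, round $i$ selects a set $\mathcal M_i$ of $M$ devices and sets

$$
\mathbf w^{(i+1)}=\mathbf w^{(i)}-\eta\,\mathbf g^{(i)},\qquad \mathbf g^{(i)}=\frac1M\sum_{k\in\mathcal M_i}\nabla F_k(\mathbf w^{(i)}).
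$$

**Assumption 1.** Each $F_k$ is convex and $\beta$-smooth, $F$ has a minimizer $\mathbf w^*$, and $\frac1K\sum_k\|\nabla F_k(\mathbf w)-\nabla F(\mathbf w)\|^2\le\sigma^2$ for all $\mathbf w$. The sets $\mathcal M_i$ are independent and uniform over the $M$-element subsets of $\mathcal K$.

**Theorem 2** (Convergence Bound [1, Theorem 2]). *Under Assumption 1, if $\eta=1/\sqrt N\le1/(2\beta)$, then*

$$
\frac1N\sum_{i=0}^{N-1}\mathbb E\left[F(\mathbf w^{(i)})-F(\mathbf w^*)\right]\le\frac{\|\mathbf w^{(0)}-\mathbf w^*\|^2+b}{\sqrt N},\qquad b=\frac{\sigma^2(K-M)}{(K-1)M}.
$$

*Proof:* See Appendix D. ∎

Uniform sampling and the bound on $\eta$ are both used in the proof in [1], although its statement omits them.

## V. Extension: More Processors and Other Power Laws

Suppose that device $k$ has any finite number of processors, and that processor $j$ draws power $C_{k,j}f_{k,j}^{\alpha}$, with $C_{k,j}>0$ and a common exponent $\alpha>1$. Then Theorem 1 still holds, with Definition 1 and equilibriums 3) and 4) taken across all processors of a device.

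Indeed, in Appendix A use the strictly convex function $x^{1-\alpha}$ at the points $x_j=C_{k,j}^{-1/(\alpha-1)}/f_{k,j}$, and put $s_k=\sum_jC_{k,j}^{-1/(\alpha-1)}$. The bound (5) becomes

$$
E_k^{\rm cmp}\ge W^\alpha\,[s_k(T-t_k)]^{1-\alpha},
$$

with equality exactly when the device is idle-free and $C_{k,j}f_{k,j}^{\alpha-1}$ does not depend on $j$. The workload and speed rates are this quantity multiplied by $\alpha$ and by $(\alpha-1)t_k'$, respectively. The new bound is convex in $t_k$ and diverges as $t_k\to T$. Appendices B and C therefore apply, with the factor $2$ in (4) replaced by $\alpha-1$.

## Appendix

### A. Proof of Lemma 1

Put $p=W_k/W$, $q=W_k'/W$, $x=1/(\sqrt{C_k}\,f_k)$ and $y=1/(\sqrt{G_k}\,f_k')$. Then $p+q=1$ and

$$
\frac{E_k^{\rm cmp}}{W}=\frac{p}{x^2}+\frac{q}{y^2}\ \ge\ \frac1{(px+qy)^2}\ \ge\ \frac{W^2}{s_k^2(T-t_k)^2}.
$$

The first step is Jensen's inequality for the strictly convex function $u^{-2}$ on $u>0$. The second holds because

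$$
W(px+qy)=C_k^{-1/2}\,\frac{W_k}{f_k}+G_k^{-1/2}\,\frac{W_k'}{f_k'}\le s_k(T-t_k),
$$

and it is tight exactly when the device is idle-free. In that case $p,q>0$, so the first step is tight exactly when $x=y$, that is, when $C_kf_k^2=G_kf_k'^2$.

Equality thus forces $x=y=s_k(T-t_k)/W$, which fixes the speeds. Being idle-free then fixes the workloads as $W_k=WC_k^{-1/2}/s_k$ and $W_k'=WG_k^{-1/2}/s_k$. These sum to $W$, so this choice is admissible and achieves equality. ∎

### B. Proof of Lemma 2

Expanding the exponential in (2) gives

$$
\Phi=\sum_{k=1}^K\left[\frac{W^3}{s_k^2}\,(T-t_k)^{-2}+\frac{N_0}{h_k^2}\sum_{n=0}^\infty\frac{(L\ln2)^{n+1}}{(n+1)!}\,(B_kt_k)^{-n}\right],
$$

in which every coefficient is positive. The function $(T-t_k)^{-2}$ is convex. For $n\ge1$, the function $(B_kt_k)^{-n}=\exp(-n\ln B_k-n\ln t_k)$ is strictly convex in $(t_k,B_k)$, being the exponential of a strictly convex function. Hence $\Phi$ is strictly convex on $\Omega$.

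Since $\Omega$ is bounded, the terms $(T-t_k)^{-2}$ and $(B_kt_k)^{-1}$ force $\Phi\to\infty$ whenever some $T-t_k$, $t_k$ or $B_k$ tends to zero. So $\Phi$, which is smooth by (2) and (6), has compact sublevel sets and exactly one minimizer.

The convex set $\Omega$ is open in the hyperplane $\sum_kB_k=B$. A point therefore minimizes $\Phi$ if and only if the derivative of $\Phi$ vanishes along that hyperplane. Its directions are spanned by changing one $t_k$ and by moving bandwidth between two devices, which gives (7). ∎

### C. Proof of Theorem 1

By Lemma 1, every feasible policy satisfies $E_\Sigma\ge\Phi(\mathbf t,\mathbf B)$, and every point of $\Omega$ extends to exactly one feasible policy with equality. A feasible policy is therefore optimal if and only if

- (a) equality holds in (5) for every device, and
- (b) $(\mathbf t,\mathbf B)$ minimizes $\Phi$ on $\Omega$.

By Lemma 2, exactly one policy has both properties.

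By Lemma 1 and (3), property (a) holds if and only if the policy is idle-free and satisfies 3) and 4). When (a) holds, differentiating (6) and using (4) gives

$$
\frac{\partial\Phi}{\partial t_k}=\frac{2E_k^{\rm cmp}}{t_k'}+\frac{\partial E_k^{\rm cmm}}{\partial t_k}=\frac{\partial E_k^{\rm cmm}}{\partial t_k}-\frac{\partial E_k^{\rm cmp}}{\partial t_k'},\qquad
\frac{\partial\Phi}{\partial B_k}=\frac{\partial E_k^{\rm cmm}}{\partial B_k}.
$$

By (7), property (b) is then equivalent to 1) and 2). ∎

### D. Proof of Theorem 2

Condition on $\mathbf w=\mathbf w^{(i)}$. Put $\Delta=F(\mathbf w)-F(\mathbf w^*)$ and $\mathbf d_k=\nabla F_k(\mathbf w)-\nabla F(\mathbf w)$. Uniform sampling gives $\mathbb E\,\mathbf g^{(i)}=\nabla F(\mathbf w)$. Since $\sum_k\mathbf d_k=\mathbf 0$, we have $\sum_{k\ne l}\langle\mathbf d_k,\mathbf d_l\rangle=-\sum_k\|\mathbf d_k\|^2$, and so

$$
\mathbb E\|\mathbf g^{(i)}-\nabla F(\mathbf w)\|^2=\frac1{M^2}\left[\frac MK-\frac{M(M-1)}{K(K-1)}\right]\sum_k\|\mathbf d_k\|^2\le b.
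$$

Convexity gives $\langle\nabla F(\mathbf w),\mathbf w-\mathbf w^*\rangle\ge\Delta$. Smoothness gives

$$
F(\mathbf w^*)\le F\big(\mathbf w-\nabla F(\mathbf w)/\beta\big)\le F(\mathbf w)-\frac{\|\nabla F(\mathbf w)\|^2}{2\beta},
$$

that is, $\|\nabla F(\mathbf w)\|^2\le2\beta\Delta$. Using $2\beta\eta\le1$,

$$
\mathbb E\|\mathbf w^{(i+1)}-\mathbf w^*\|^2\le\|\mathbf w-\mathbf w^*\|^2-2\eta\Delta+\eta^2(2\beta\Delta+b)\le\|\mathbf w-\mathbf w^*\|^2-\eta\Delta+\eta^2b.
$$

Take total expectations, sum over $i=0,\dots,N-1$, and divide by $\eta N=\sqrt N$. ∎

## References

[1] Q. Zeng, Y. Du, K. Huang, and K. K. Leung, "Energy-efficient resource management for federated edge learning with CPU-GPU heterogeneous computing," arXiv:2007.07122, 2020. Journal version: *IEEE Trans. Wireless Commun.*, vol. 20, no. 12, pp. 7947–7962, 2021.

[2] M. Patriksson, "A survey on the continuous nonlinear resource allocation problem," *Eur. J. Oper. Res.*, vol. 185, no. 1, pp. 1–46, 2008.

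[3] Z. Yang, M. Chen, W. Saad, C. S. Hong, and M. Shikh-Bahaei, "Energy efficient federated learning over wireless communication networks," arXiv:1911.02417, 2019.

[4] X. Mo and J. Xu, "Energy-efficient federated edge learning with joint communication and computation design," arXiv:2003.00199, 2020.

[5] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in *Proc. IEEE Symp. Found. Comput. Sci. (FOCS)*, 1995.

[6] G. Aupy, A. Benoit, R. Melhem, P. Renaud-Goud, and Y. Robert, "Energy-aware checkpointing of divisible tasks with soft or hard deadlines," arXiv:1302.3720, 2013.

[7] M. Zeng and V. Fodor, "Dynamic spectrum sharing for load balancing in multi-cell mobile edge computing," arXiv:1910.04841, 2019.

[8] M. Zeng, "Joint wireless and computing resources allocation in multi-cell MEC," arXiv:2111.13608, 2021.

[9] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

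[10] G. Garrigos and R. M. Gower, "Handbook of convergence theorems for (stochastic) gradient methods," arXiv:2301.11235, 2023.

[11] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Proc. NeurIPS*, 2020, arXiv:2006.05988.
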